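# Bi-$s^*$-concave distributions on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laha and Wellner (2017) characterized the bi-$s^*$-concave distributions on $\mathbb R$ and asked for an analogue in higher dimensions. We extend their theorem to $\mathbb R^d$. The Brunn–Minkowski inequality of order $s^*$ for *nested* convex sets is shown to be equivalent to bi-$s^*$-concavity of all projections after conditioning on any convex set. It is also equivalent to the existence of a locally Lipschitz density $f$ with convex support and
$$\Gamma(f)\le 1-s^*,$$
where $\Gamma$ is an explicit multivariate Csörgő–Révész constant. For $s^*<1/d$ these densities can have any number of modes. Nevertheless each is within a dimension-free factor of an $s$-concave function, $s=s^*/(1-ds^*)$. For $s^*=0$ the best factor is $e$ when $d=1$, and its logarithm has exact order $(\log d)^2/d$ as $d\to\infty$.

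## 1. Introduction: the bi-$s^*$-concave class on the line

Dümbgen, Kolesnyk and Wilke (2017) studied distribution functions $F$ for which $F$ and $1-F$ are both log-concave. Laha and Wellner (2017) replaced the logarithm by a power, and Laha, Miao and Wellner (2021) developed the resulting classes further. We begin by recalling their characterization.

For $a,b>0$ and $\theta\in(0,1)$ let
$$M_p(a,b;\theta)=((1-\theta)a^p+\theta b^p)^{1/p},\qquad M_0(a,b;\theta)=a^{1-\theta}b^\theta .$$
A positive function $h$ on a convex set is *$p$-concave* if $h((1-\theta)x+\theta y)\ge M_p(h(x),h(y);\theta)$ for all $x,y,\theta$. Throughout,
$$s^*\in(-\infty,1],\qquad \kappa\equiv1-s^*,\qquad E(t)\equiv(1-s^*t)_+^{1/s^*},$$
with $E(t)=e^{-t}$ when $s^*=0$.

Put $J(F)=\{0<F<1\}$. Following Laha et al. (2021, Definition 2), we call $F$ *bi-$s^*$-concave* if it is continuous on $\mathbb R$ and both $F$ and $1-F$ are $s^*$-concave on $J(F)$. Point masses are included by convention. We also use the term for positive multiples of the density of such an $F$, always taking the version that equals $F'$ on $J(F)$ and zero elsewhere.

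**Theorem 1** (Laha and Wellner, 2017; Dümbgen et al., 2017, for $s^*=0$). *For a continuous distribution function $F$ the following are equivalent. Each of (ii)–(iv) includes the existence of $f=F'$ on $J(F)$.*

*(i) $F$ is bi-$s^*$-concave.*

*(ii) For all $x,y\in J(F)$,*
$$\frac{F(y)}{F(x)}\le E\Big(\frac{f(x)(x-y)}{F(x)}\Big),\qquad \frac{1-F(y)}{1-F(x)}\le E\Big(\frac{f(x)(y-x)}{1-F(x)}\Big).$$

*(iii) On $J(F)$, $f/(1-F)^\kappa$ is non-decreasing and $f/F^\kappa$ is non-increasing.*

*(iv) On $J(F)$, $f$ is positive, bounded and locally Lipschitz, and almost everywhere*
$$-\kappa\frac{f^2}{1-F}\le f'\le\kappa\frac{f^2}{F}.$$

Part (iv) bounds the Csörgő–Révész constant of quantile process theory:
$$\operatorname*{ess\,sup}F(1-F)\frac{|f'|}{f^2}\ \le\ \bar\gamma(F)\equiv\operatorname*{ess\,sup}\frac{\max\{Ff',-(1-F)f'\}}{f^2}\ \le\ 1-s^*. \tag{1.1}$$

## 2. Questions and extensions: nested convex sets

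Three questions arise.

**Question 1.** Is there an affine invariant class on $\mathbb R^d$ that contains the $s$-concave densities and reduces to the bi-$s^*$-concave class when $d=1$?

**Question 2.** Does it have a characterization like Theorem 1, including automatic smoothness, a differential inequality, and the bound (1.1)?

**Question 3.** How far can a bi-$s^*$-concave density be from an $s$-concave one?

Laha and Wellner (2017, Section 7) left the extension to $\mathbb R^d$ open. The closest later work is Saumard (2019), who proposed for $s^*=0$ that every one-dimensional projection be bi-log-concave, and asked for a description of the members that have a density and exponential tails. His class contains the uniform law on a sphere in $\mathbb R^3$, whose projections are uniform, so a density need not exist. The one-sided multivariate class of Savits (1985) also has members without a density.

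We answer all three questions. Call a probability measure on $\mathbb R^d$ *non-degenerate* if it is not concentrated on a hyperplane, and consider the inequality
$$\mu((1-\theta)A+\theta B)\ge M_{s^*}(\mu(A),\mu(B);\theta),\qquad 0<\theta<1. \tag{2.1}$$
For $s^*<1/d$, Borell (1975) proved that a non-degenerate $\mu$ satisfies (2.1) for all compact $A,B$ of positive measure if and only if it has a density that is $s$-concave on an open convex set and zero elsewhere, with $s=s^*/(1-ds^*)$. We impose (2.1) on fewer pairs.

**Definition 1.** A probability measure $\mu$ on $\mathbb R^d$ is *bi-$s^*$-concave* if (2.1) holds for all compact convex sets $A\subset B$ with $\mu(A)>0$. For $s^*=0$ we say *bi-log-concave*.

This class contains Borell's. Proposition 2 will show that for $d=1$ it is the class of Section 1.

**Proposition 1.** *Definition 1 is preserved by affine maps $\mathbb R^d\to\mathbb R^k$, by conditioning on closed convex sets of positive measure, and by weak limits. If the law of $X$ satisfies it and $\varphi:\mathbb R^d\to\mathbb R$ is convex, then $t\mapsto P(\varphi(X)\le t)$ is $s^*$-concave where it is positive.*

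*Proof.* Let $A\subset B$ be closed and convex with $\mu(A)>0$. Intersecting with large balls shows that $\mu(D)\ge M_{s^*}(\mu(A),\mu(B);\theta)$ for every Borel set $D\supset(1-\theta)A+\theta B$. Apply this to affine preimages, to intersections with a fixed closed convex set, and to sublevel sets of $\varphi$.

If $\mu_n\to\mu$ weakly, apply (2.1) for $\mu_n$ to the closed $\epsilon$-neighborhoods of $A$ and $B$. Then use the portmanteau theorem and let $\epsilon\downarrow0$. $\square$

## 3. Bi-$s^*$-concavity of $F$ implies two inequalities on the line

**Proposition 2.** *For $d=1$, Definition 1 agrees with the definition in Section 1.*

*Proof.* Point masses satisfy both definitions, so we exclude them. Under Definition 1, Proposition 1 shows that $P(X\le t)$ and $P(X\ge t)$ are $s^*$-concave where positive. If $a<b$ are the ends of the support, these functions are therefore continuous on $(a,\infty)$ and $(-\infty,b)$ respectively. Thus there are no atoms, and $F$ is bi-$s^*$-concave.

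Conversely, let $F$ be bi-$s^*$-concave and $A=[a_0,b_0]\subset B=[a_0-\alpha,b_0+\beta]$, with $a_0<b_0$. By exhausting $J(F)$ with compact intervals we may assume $B\subset J(F)$. Put
$$a_\theta=a_0-\theta\alpha,\qquad b_\theta=b_0+\theta\beta,\qquad V(\theta)=F(b_\theta)-F(a_\theta).$$
Then $V'=\beta f(b_\theta)+\alpha f(a_\theta)$ is Lipschitz. Since $V\le\min\{F(b_\theta),1-F(a_\theta)\}$ and $\alpha,\beta\ge0$, Theorem 1(iv) gives, almost everywhere,
$$V''\le\kappa\Big(\frac{\beta^2f(b_\theta)^2}{F(b_\theta)}+\frac{\alpha^2f(a_\theta)^2}{1-F(a_\theta)}\Big)\le\kappa\frac{(V')^2}{V}.$$
Hence $V'/V^\kappa$ is non-increasing, so $V$ is $s^*$-concave. This gives (2.1). $\square$

**Proposition 3.** *Let $s^*<1$, $\sigma=s^*/(1-s^*)>-1$ and $C_*=(2/E(1))^\kappa$. If $F$ is bi-$s^*$-concave with density $f$, then for $x,y\in J(F)$ and $z=(1-\theta)x+\theta y$,*
$$f(z)\ge C_*^{-1}M_\sigma(f(x),f(y);\theta)\ge C_*^{-1}\min\{f(x),f(y)\}.$$

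*Proof.* After an affine change of variable we may assume
$$z=0,\qquad f(0)=1-F(0)=p\le1/2. \tag{3.1}$$
Put $S=(1-F)/p$ and $\phi=f/p$. Theorem 1(ii) gives $S\le E$ on $J(F)$. We claim that $\phi\le C_*E^\kappa$ there.

For $t\le0$, Theorem 1(iii) gives $\phi(t)\le S(t)^\kappa\le E(t)^\kappa$, and $C_*\geq1$. For $0\le r\le t$ it gives
$$\phi(t)\le(F(t)/F(r))^\kappa\phi(r)\le2^\kappa\phi(r). \tag{3.2}$$
Thus $\phi(t)\le2^\kappa\le C_*E(t)^\kappa$ when $0\le t\le1$.

Finally let $t>1$, $t\in J(F)$. Then $1-s^*t>0$, because $E(t)\ge S(t)>0$. The point $v=(t-1)/\kappa>0$ satisfies
$$t-v=1-s^*v=(1-s^*t)/\kappa>0,\qquad E(v)=E(t)/E(1).$$
Averaging (3.2) over $r\in[v,t]$ yields
$$\phi(t)\le\frac{2^\kappa S(v)}{t-v}\le\frac{2^\kappa E(v)}{1-s^*v}=2^\kappa E(v)^\kappa=C_*E(t)^\kappa,$$
which proves the claim.

Now $E(t)^\kappa=(1-s^*t)_+^{1/\sigma}$, or $e^{-t}$ if $s^*=0$. Since $(1-\theta)x+\theta y=0$, the claim implies $M_\sigma(\phi(x),\phi(y);\theta)\le C_*$. $\square$

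## 4. The class is larger than Borell's in every dimension

From now on $N\equiv d-1$. Call a density $f$ *regular* if it is positive and locally Lipschitz on an open convex set $\Omega$ and zero elsewhere. For a point of differentiability $x\in\Omega$, a point $y\in\Omega$ and $\beta\ge-1$, define
$$CR(x,y,\beta)\equiv-\big(\langle\nabla\log f(x),y-x\rangle+N\beta\big)\int_0^1\frac{f(x+t(y-x))}{f(x)}(1+\beta t)^N\,dt,$$
and put
$$\Gamma(f)\equiv\operatorname*{ess\,sup}_{x\in\Omega}\ \sup_{y\in\Omega,\ \beta\ge-1}CR(x,y,\beta).$$
When $d=1$ we have $CR=-f'(x)(F(y)-F(x))/f(x)^2$, so $\Gamma(f)=\bar\gamma(F)$.

Theorem 2 below shows that $f$ defines a bi-$s^*$-concave measure exactly when $\Gamma(f)\le1-s^*$. We first illustrate this criterion. Write
$$\lambda=-\langle\nabla\log f(x),y-x\rangle,\qquad a=\lambda-N\beta,\qquad R(t)=\log\frac{f(x+t(y-x))}{f(x)}+\lambda t.$$
Only $a>0$ matters for upper bounds, and then
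$$CR=a\int_0^1e^{-\lambda t+R(t)}(1+\beta t)^Ndt\le a\int_0^1e^{-at+R(t)}dt. \tag{4.1}$$

**Example 1** (Gaussian mixtures). Let $f$ be any mixture of Gaussian densities with identity covariance and means of norm at most $\delta$. Then $\log f(x)=-|x|^2/2+u(x)$ with $|\nabla u|\le\delta$. With $r=t|y-x|$ we get $R(t)\le2\delta r-r^2/2\le2\delta^2$. So $\Gamma(f)\le e^{2\delta^2}$, and $s^*=1-e^{2\delta^2}$ works in every dimension. For $\delta>1$ this family contains bimodal densities, which are not $s$-concave for any $s$.

**Example 2** (Many modes). Let $\Omega$ be bounded and let $\log f$ be Lipschitz with constant $\epsilon/\operatorname{diam}\Omega$. If $\beta\le0$, then $-N\beta\int_0^1(1+\beta t)^Ndt\le N/d$, so $CR\le e^\epsilon(\epsilon+N/d)$. If $\beta>0$ and $a>0$, then $N\beta<\epsilon$, so $CR\le\epsilon e^{2\epsilon}$. Hence
$$\Gamma(f)\le e^{2\epsilon}(\epsilon+1-1/d).$$
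For each $s^*<1/d$ the class therefore contains densities with arbitrarily many modes. It also contains densities that are Lipschitz but not $C^1$ on $\Omega$.

**Example 3** (A log-convex member). Let $f(x)\propto e^{\epsilon|x|^2}$ on the open unit ball, with
$$\epsilon=\frac{\log^2(d+1)}{100\,d}.$$
Here $|\lambda|\le4\epsilon$ and $R(t)\le4\epsilon t^2$. Put $b=-N\beta$. If $b>\sqrt{8N\epsilon}$, then
$$(1+\beta t)^N\le e^{-bt-b^2t^2/(2N)}\le e^{-bt-4\epsilon t^2},$$
so $CR\le1$. Otherwise $a\le4\epsilon+\frac12\log(d+1)$. Since $4\epsilon\sqrt{d+1}\le1/5$, we then have $4\epsilon\le e^{-a}$, and (4.1) gives $CR\le e^{4\epsilon}(1-e^{-a})\le1$. Thus $f$ is bi-log-concave.

## 5. The $d$-dimensional analogue of Theorem 1

### 5.1. Characterization theorem

**Theorem 2.** *Let $d\ge1$ and $s^*\in(-\infty,1]$. Let $X$ have a non-degenerate law $\mu$ on $\mathbb R^d$. The following are equivalent.*

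*(i) $\mu$ is bi-$s^*$-concave.*

*(ii) For every compact convex $C$ with $\mu(C)>0$ and every linear functional $\ell\neq0$, the distribution function $F_{C,\ell}$ of $\ell(X)$ given $X\in C$ is bi-$s^*$-concave.*

*(iii) $\mu$ has a density $f$ that is positive and continuous on an open convex set $\Omega$ and zero elsewhere. Moreover, for all distinct $x,y\in\Omega$ and every affine function $w$ positive on $(0,1)$, the needle density*
$$m(t)=w(t)^{d-1}f(x+t(y-x)),\qquad0<t<1, \tag{5.1}$$
*is bi-$s^*$-concave.*

*(iv) $\mu$ has a regular density $f$ with $\Gamma(f)\le1-s^*$.*

No density is assumed in (i) or (ii). For $d=1$, condition (iv) is the differential inequality of Theorem 1. The following corollary extends (1.1).

**Corollary 1.** *Under the conditions of Theorem 2,*
$$1-\frac1d\ \le\ \sup_{C,\ell}\bar\gamma(F_{C,\ell})=\Gamma(f)\ \le\ 1-s^*.$$
*Equality holds on the left exactly when $\mu$ is uniform on $\Omega$.*

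**Remark 1.** Apply Theorem 2 within the affine hull of the support. It shows that our class is the largest one that is closed under convex conditioning and has only bi-$s^*$-concave one-dimensional projections.

The proof uses the localization lemma of Lovász and Simonovits (1993); see also Kannan, Lovász and Simonovits (1995, Theorem 2.1).

> Let $g_0,g_1$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are $x,y\in\mathbb R^d$ and an affine $w:[0,1]\to[0,\infty)$ such that $\int_0^1w(t)^{d-1}g_i(x+t(y-x))\,dt>0$ for $i=0,1$.

The use of differentiation of measures in Step 1 below follows the idea of Borell's treatment of convex measures.

*Proof of Theorem 2.*

**Proof of (i) implies (ii).** Combine Propositions 1 and 2.

**Proof of (ii) implies (iii).** If $s^*=1$, then (ii) also holds with $s^*=0$, and we use that value in Steps 1–3.

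*Step 1: a density exists.* Hyperplanes are $\mu$-null. Otherwise, for a large ball $C$, some $F_{C,\ell}$ would have an atom without being a point mass.

Let $z$ lie strictly between $x$ and $y$, and let $B(x,\epsilon)$ denote a closed ball. We claim that for small $\epsilon$,
$$\mu(B(z,2\epsilon))\ge C_*^{-1}\min\{\mu(B(x,\epsilon)),\mu(B(y,\epsilon))\}. \tag{5.2}$$
Assume the minimum, say $q$, is positive. Take $C=[x,y]+B(0,\epsilon)$ and $\ell=\langle\cdot,y-x\rangle/|y-x|$. By (ii), the image of $\mu|_C$ under $\ell$ has a bi-$s^*$-concave density $m$. It is at least $q/(2\epsilon)$ at some point within $\epsilon$ of $\ell(x)$, and at some point within $\epsilon$ of $\ell(y)$. By Proposition 3, $m\ge q/(2\epsilon C_*)$ on $[\ell(z)-\epsilon,\ell(z)+\epsilon]$. The corresponding part of $C$ lies in $B(z,2\epsilon)$, which proves (5.2).

Define
$$f(x)=\liminf_{\epsilon\downarrow0}\frac{\mu(B(x,\epsilon))}{\operatorname{vol}B(x,\epsilon)}.$$
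By (5.2), $f(z)\ge2^{-d}C_*^{-1}\min\{f(x),f(y)\}$. Hence $\{f=\infty\}$ and $\{f>0\}$ are convex. The first set is Lebesgue null and carries the singular part of $\mu$ (Rudin, 1987, Theorems 7.14 and 7.15). Being convex and null, it lies in a hyperplane. So $\mu$ is absolutely continuous with density $f$.

Let $\Omega$ be the interior of $\{f>0\}$. Then $\mu(\Omega)=1$, and we set $f=0$ off $\Omega$. Every point of $\Omega$ is interior to a simplex with vertices in $\Omega$. Applying the last inequality $d$ times shows that $f$ is locally bounded away from zero on $\Omega$.

*Step 2: an inequality at Lebesgue points.* Let $x\ne y$ in $\Omega$ and $z=(1-\theta)x+\theta y$ be Lebesgue points of $f$. Let $w$ be affine and positive on $[0,1]$. For small $\epsilon$ consider the convex set
$$C_\epsilon=\{x+t(y-x)+h:\ -\epsilon\le t\le1+\epsilon,\ h\perp y-x,\ |h|\le\epsilon w(t)\}.$$
Let $m_\epsilon$ be the density of the coordinate $t$ under $\mu|_{C_\epsilon}$, divided by $|y-x|\omega_N\epsilon^N$. Here $\omega_N$ is the volume of the unit ball of $\mathbb R^N$, and $\omega_0=1$.

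For $t\in\{0,\theta,1\}$, the Lebesgue point property shows that the average of $m_\epsilon$ over $[t-\epsilon,t+\epsilon]$ tends to $w(t)^Nf(x+t(y-x))$. In each outer interval choose a point where $m_\epsilon$ is at least its average. In the middle interval choose one where it is at most its average. Applying Proposition 3 to these three points and letting $\epsilon\downarrow0$ gives
$$w(\theta)^Nf(z)\ge C_*^{-1}M_\sigma\big(w(0)^Nf(x),w(1)^Nf(y);\theta\big). \tag{5.3}$$
Take $w(0)=f(x)^{-1/d}$ and $w(1)=f(y)^{-1/d}$, and use $M_\sigma\ge M_{-1}$. This yields
$$f(z)\ge C_*^{-1}\big((1-\theta)f(x)^{-1/d}+\theta f(y)^{-1/d}\big)^{-d}. \tag{5.4}$$

*Step 3: local boundedness.* Let $B(x_0,3\rho)\subset\Omega$, with $f\ge c>0$ on this ball. Let $x\in B(x_0,\rho)$ be a Lebesgue point. By polar coordinates, almost every $z\in B(x,\rho)$ is a Lebesgue point lying between $x$ and a Lebesgue point $y$ with $\rho<|y-x|<2\rho$. Integrating (5.4) over $z$ gives
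$$C_*\ge\int_{|h|<\rho}\big(f(x)^{-1/d}+c^{-1/d}|h|/\rho\big)^{-d}dh.$$
The right side tends to infinity as $f(x)\to\infty$. So $f$ is essentially bounded on $B(x_0,\rho)$.

*Step 4: continuity.* Write $Q_r=x_0+[-r,r]^d$, and suppose $0<c\le f\le c'$ almost everywhere on $Q_{3\rho}\subset\Omega$. Let $C\subset Q_{3\rho}$ be a box with non-empty interior that has full length $6\rho$ in coordinate $i$. Let $m$ be the density of that coordinate under $\mu|_C$, divided by the volume of the cross-section of $C$. Then $c\le m\le c'$. At distance at least $\rho$ from both ends, Theorem 1(iv) gives
$$|m'|\le\kappa(c')^2/(c\rho)\quad\text{almost everywhere}. \tag{5.5}$$
Consequently the functions $x\mapsto(2\epsilon)^{-d}\mu(x+[-\epsilon,\epsilon]^d)$, $\epsilon<\rho$, are Lipschitz on $Q_\rho$ in each coordinate, with this constant. They converge almost everywhere to $f$. Thus $\mu$ has a positive continuous density on $\Omega$, and by the definition of $f$ it equals $f$ there. In particular (5.3) and (5.4) hold for all $x,y\in\Omega$.

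*Step 5: needles.* Given $x,y,w$ as in (iii), define $C_\epsilon$ and $m_\epsilon$ as in Step 2, but with $0\le t\le1$. By continuity of $f$, $m_\epsilon$ converges uniformly on $(0,1)$ to (5.1). The normalized distribution functions converge pointwise, so their concavity inequalities pass to the limit.

**Proof of (iii) implies (i).** Let $A\subset B$ be compact and convex with $\mu(A)>0$. By intersecting both with an increasing sequence of compact convex sets exhausting $\Omega$, we may assume $B\subset\Omega$. Put $D=(1-\theta)A+\theta B$, so that $A\subset D\subset B$.

Suppose (2.1) fails. By homogeneity there are $\alpha_0,\alpha_1>0$ with
$$M_{s^*}(\alpha_0,\alpha_1;\theta)=1,\qquad\mu(A)>\alpha_0\mu(D),\qquad\mu(B)>\alpha_1\mu(D).$$
The functions
$$g_0=f\,(1_{\operatorname{int}A}-\alpha_01_D),\qquad g_1=f\,(1_{\operatorname{int}B}-\alpha_11_D)$$
are lower semicontinuous and have positive integrals. Let $x,y,w$ be given by the localization lemma. Let $I_A\subset I_D\subset I_B$ be the intervals of $t\in[0,1]$ for which $x+t(y-x)$ lies in $A,D,B$ respectively. The measure $\nu$ on $I_B$ with density $w(t)^Nf(x+t(y-x))$ satisfies
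$$\nu(I_A)>\alpha_0\nu(I_D),\qquad\nu(I_B)>\alpha_1\nu(I_D).$$

If $x=y$, the three intervals coincide. This forces $\alpha_0,\alpha_1<1$, a contradiction. If $x\ne y$, then $\nu$ has a bi-$s^*$-concave density, by (iii) applied to the subsegment corresponding to $I_B$. Since $I_D\supset(1-\theta)I_A+\theta I_B$, Proposition 2 gives
$$\nu(I_D)\ge M_{s^*}(\nu(I_A),\nu(I_B);\theta)>\nu(I_D),$$
again a contradiction.

**Proof of (iii) implies (iv).** Locally, $f$ lies between two positive constants. Taking $w=1$, the estimate (5.5) applies to $f$ along segments in every direction. So $f$ is locally Lipschitz.

Let $f$ be differentiable at $x$, let $y\ne x$, and let $\beta\ge-1$. For small $\epsilon$, the function $m(t)=(1+\beta t)^Nf(x+t(y-x))$ is bi-$s^*$-concave on $(-\epsilon,1)$. Hence $m(t)/(\int_t^1m)^\kappa$ is non-decreasing. Differentiating at zero gives
$$-m'(0)\int_0^1m\le\kappa\,m(0)^2,$$
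which says $CR(x,y,\beta)\le\kappa$. The case $y=x$ follows by continuity.

**Proof of (iv) implies (iii).** Call $z\in\Omega$ *good* if $f$ is differentiable at $z$ and $CR(z,\cdot,\cdot)\le\kappa$. Almost every point is good. Suppose first that $x_t=x+t(y-x)$ is good for almost every $t\in(0,1)$. For such $t$, and $m$ as in (5.1), a change of variable gives
$$CR\Big(x_t,y,\frac{w(1)}{w(t)}-1\Big)=-\frac{m'(t)}{m(t)^2}\int_t^1m,\qquad CR\Big(x_t,x,\frac{w(0)}{w(t)}-1\Big)=\frac{m'(t)}{m(t)^2}\int_0^tm.$$
Both are at most $\kappa$, so $m$ satisfies Theorem 1(iv).

By Fubini's theorem, this argument applies to almost every sufficiently small translate of any segment $[x,y]\subset\Omega$. Let the translation tend to zero and pass to the limit as in Step 5. $\square$

*Proof of Corollary 1.* By Theorems 1 and 2, both middle quantities equal the least $\kappa\ge0$ for which $\mu$ is bi-$(1-\kappa)$-concave. At a point of differentiability, expansion in $v$ gives
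$$CR(x,x+v,-1)=\frac Nd-\frac{2\langle\nabla\log f(x),v\rangle}{d(d+1)}+o(|v|).$$
So $\Gamma(f)\ge N/d$, and equality forces $\nabla f=0$ almost everywhere. Uniform densities give equality, by Example 2 with $\epsilon=0$. $\square$

### 5.2. Bounds for $f$ by $s$-concave functions

Every $s$-concave density is bi-$s^*$-concave. The next theorem gives the converse up to a constant factor and answers Question 3.

**Theorem 3.** *Let $s^*<1/d$ and $s=s^*/(1-ds^*)$. Let $\mu$ be a non-degenerate bi-$s^*$-concave measure on $\mathbb R^d$, with regular density $f$.*

*(a) There is an $s$-concave function $g$ on $\Omega$ with*
$$f\le g\le Kf, \tag{5.6}$$
*where $K=C_*\exp(2\kappa C_*)$ depends only on $s^*$. Consequently (2.1) holds for all compact sets of positive measure once its right side is divided by $K$.*

*(b) Let $K_d$ be the least constant for which (5.6) can be achieved for every bi-log-concave density on $\mathbb R^d$. Then $K_1=e$, and there is a universal constant $C$ such that for all $d\ge1$,*
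$$\frac{\log^2(d+1)}{100\,d}\ \le\ \log K_d\ \le\ C\,\frac{\log^2(d+1)}{d}.$$

Approximate concavity along segments is not enough for this. In the theorem of Hyers and Ulam (1952), passing from segments to a concave function loses a factor of order $\log d$, and the loss is unavoidable (Dilworth, Howard and Roberts, 2002). The second hypothesis of the next lemma removes it. The envelope construction is classical; see Milman (2021, Proposition 2.7) for a version for densities on the line.

**Lemma 1.** *Let $f$ be positive on a convex set $\Omega\subset\mathbb R^d$, and let $s\in\mathbb R$. Suppose that*

*(A) $M_s(f(x),f(y);\theta)\le K'f((1-\theta)x+\theta y)$ for all $x,y\in\Omega$ and $\theta\in(0,1)$;*

*(B) every $z\in\Omega$ lies on a hyperplane $H$ such that $f\le K''f(z)$ on $H\cap\Omega$.*

*Then there is an $s$-concave $g$ with $f\le g\le K'K''f$.*

*Proof.* For a finitely supported probability measure $\pi$ on $\Omega$, put $M(\pi)=(\int f^sd\pi)^{1/s}$, or $\exp\int\log f\,d\pi$ if $s=0$. Let $g(z)$ be the supremum of $M(\pi)$ over all $\pi$ with mean $z$. Then $g\ge f$. Mixing measures shows that $g$ is $s$-concave, provided it is finite.

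Let $\pi$ have mean $z$, and take $H$ from (B). Then $\pi$ is a finite mixture of measures $\pi_j$, each with at most two atoms and with mean $z_j\in H$. To see this, first remove the atoms on $H$. Then pick an atom on each side of $H$, and remove the largest part of this pair whose mean is on $H$. This exhausts at least one atom, and we repeat.

By (A) and (B),
$$M(\pi)\le\max_jM(\pi_j)\le K'\max_jf(z_j)\le K'K''f(z).\qquad\square$$

*Proof of Theorem 3(a).* In (5.3) take $w(0)=f(x)^s$ and $w(1)=f(y)^s$. If $s\ne0$, then $N+1/s=1/\sigma$, so (5.3) becomes $f(z)\ge C_*^{-1}w(\theta)^{1/s}$. This is (A) with $K'=C_*$. If $s=0$, then $w=1$ and (5.3) is already (A).

For $d=1$, (B) holds with $K''=1$. Let $d\ge2$, let $z$ be good, and let $H$ be a hyperplane through $z$ orthogonal to $\nabla f(z)$. Suppose $y\in H\cap\Omega$ and $r=f(y)/f(z)>1$. With $\beta=r^{-1/d}-1$, inequality (5.4) gives
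$$\kappa\ge CR(z,y,\beta)\ge-\frac{N\beta}{C_*}\int_0^1\frac{dt}{1+\beta t}=\frac{N\log r}{d\,C_*}.$$
So (B) holds at $z$ with $K''=\exp(2\kappa C_*)$. An arbitrary $z$ is a limit of good points, and along a subsequence the unit normals of their hyperplanes converge. By continuity (B) holds at $z$ too. Lemma 1 now gives (5.6).

The last assertion follows by applying Borell's theorem to the density proportional to $g$. $\square$

Part (b) is proved in the Appendix.

## 6. A consequence for Poincaré constants

By (5.6), a bi-log-concave density is dominated by an integrable log-concave function. It therefore has exponentially decaying tails.

Let $C_P(\mu)$ be the least constant such that $\operatorname{Var}_\mu(h)\le C_P(\mu)\int|\nabla h|^2d\mu$ for all Lipschitz $h$. Let $P_d$ and $P_d^{\rm bi}$ be the suprema of $C_P(\mu)/\|\operatorname{Cov}\mu\|_{\rm op}$ over the non-degenerate log-concave and bi-log-concave measures on $\mathbb R^d$, respectively.

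**Corollary 2.** *$P_d\le P_d^{\rm bi}\le K_d^2P_d$. In particular $P_d^{\rm bi}/P_d\to1$ as $d\to\infty$.*

*Proof.* The first inequality follows from the inclusion of the classes. For the second we use the perturbation argument of Holley and Stroock (1987). Take a log-concave $g$ with $f\le g\le K_df$. Put $Z=\int g\ge1$, and let $\nu$ have density $g/Z$. Then $\mu\le Z\nu\le K_d\mu$, so
$$\operatorname{Var}_\mu(h)\le Z\operatorname{Var}_\nu(h)\le K_d\,C_P(\nu)\int|\nabla h|^2d\mu.$$
The same comparison gives $\operatorname{Cov}\nu\le K_d\operatorname{Cov}\mu$. $\square$

The Kannan–Lovász–Simonovits conjecture asserts that $\sup_dP_d<\infty$. A proof is presented in the preprint of Bizeul, Klartag and Lehec (2026, Theorem 1.1). Corollary 2 transfers that bound to the bi-log-concave class, multimodal members included. For $d=1$ a Poincaré inequality was proved by Saumard (2019).

## 7. Further problems

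**Problem 1.** *Is there a variant with densities that is stable under convolution?* Saumard (2019) lists four desirable properties: containing the log-concave measures, having densities, having exponential moments, and stability under convolution with log-concave measures. Our bi-log-concave class has the first three, but the fourth fails already for $d=2$.

Indeed, let $X$ have the density of Example 3 with $d=1$, and let $Y$ be an independent standard exponential variable. Then $(X,Y)=(X,0)+(0,Y)$ has density proportional to $e^{\epsilon x_1^2-x_2}$. For $|x_1|<1/2$ and $\lambda=b-\epsilon x_1$,
$$CR\big(x,x+(\tfrac12,b),0\big)=\lambda\int_0^1e^{-\lambda t+\epsilon t^2/4}dt,$$
which exceeds $1$ for large $b$.

**Problem 2.** *What is the best constant in (5.6) when $s^*\ne0$?* We have not optimized the constant in Theorem 3(a).

**Problem 3.** *Does $\Gamma(f)$ control transportation distances for empirical measures when $d\ge2$,* as the Csörgő–Révész constant helps to do on the line?

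## 8. Appendix: proof of Theorem 3(b)

Throughout this section $s^*=0$.

**Proof that $K_1=e$.** Normalize as in (3.1) and put $k=1-2p\in[0,1)$. We show that
$$\log(f(t)/p)+kt\le1,\qquad t\in J(F). \tag{8.1}$$
Averaging (8.1) at $x$ and $y$ gives (A) with $K'=e$, so that $K_1\le e$ by Lemma 1.

For $t\le0$ we have $f(t)/p\le S(t)\le\min\{e^{-t},1/p\}$. Hence
$$\log(f(t)/p)\le-kt+2p\log(1/p)\le-kt+1.$$

For $t>0$ we have $f(t)\le p/(1-p)$, so $f(t)=q/(1-q)$ for some $q\in(0,p]$. On $[0,t]$, Theorem 1(iii) gives both $f\ge1-F$ and $f\ge f(t)F$. With $L=-\log(1-q)$ it follows that
$$t=\int_{1-p}^{F(t)}\frac{du}{f(F^{-1}(u))}\le\int_{1-p}^{1-q}\frac{du}{1-u}+\int_{1-q}^1\frac{du}{f(t)u}=\log\frac pq+\frac{1-q}{q}L.$$
Also $\log(f(t)/p)=L-\log(p/q)$. The left side of (8.1) is therefore at most $(L/q)(1-2p(1-q))$. This is at most $1$, because $L\le q/(1-q)$ and $2p(1-q)\ge q$.

For sharpness take $f(t)\propto\max\{e^{-t},1\}$ on $(-n,1)$. This density is non-increasing, so $f/F$ is non-increasing. Its hazard function is $1$ for $t\le0$ and $1/(1-t)$ for $t>0$. Thus it is bi-log-concave. Every log-concave $g\ge f$ has $g(0)\ge e^{n/(n+1)}f(0)$, and we let $n\to\infty$.

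**Proof of the lower bound.** In Example 3, every log-concave $g\ge f$ satisfies $g(0)\ge\sqrt{f(x)f(-x)}$ for $|x|<1$. Hence $g(0)\ge e^\epsilon f(0)$, and $\log K_d\ge\epsilon$.

**Proof of the upper bound.** By part (a) we may take $d$ large. Put
$$L=\log N,\qquad\eta=21e^3L^2/N,$$
and assume $L\ge3$, $6L\le N$ and $\eta\le1$. We verify (A) and (B) with $K'=K''=e^\eta$, which gives $\log K_d\le2\eta$. Both rest on the following bound for the curvature of a function touching $\log f$ from below.

**Lemma 2.** *Let $v\ne0$ and $\epsilon>0$. Suppose that for all $t\in[-\epsilon,1]$ we have $z+tv\in\Omega$ and*
$$\log f(z+tv)\ge\log f(z)-\lambda t+R(t),$$
*where $R$ is smooth, $R(0)=R'(0)=0$, and $R(t)\ge ct^2$ on $[0,1]$. Then*
$$c\le\lambda^2e^{-\lambda}\ \text{ if }\lambda\ge3,\qquad c\le10L^2/N\ \text{ if }\lambda\ge-2L.$$

*Proof.* For $0\le b\le N/2$ put
$$m(t)=\frac{f(z+tv)}{f(z)}\Big(1-\frac{bt}N\Big)^N,\qquad h(t)=e^{-\lambda t+R(t)}\Big(1-\frac{bt}N\Big)^N,\qquad G(t)=\int_t^1m.$$
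Then $h\le m$ and $h(0)=m(0)=1$. By Theorems 2(iii) and 1(iii), $m/G$ is non-decreasing. So $h(t)/G(t)\le h(0)/G(0)$ for $t<0$, and hence $(h/G)'(0)\ge0$. This says $(\lambda+b)G(0)\le1$.

Suppose $a=\lambda+b\ge3$. Since $\log(1-u)\ge-u-u^2$ on $[0,1/2]$, we obtain
$$a\int_0^1\exp\{-at+(c-b^2/N)t^2\}\,dt\le1.$$
Using $e^u\ge1+u$ and $\int_0^au^2e^{-u}du\ge1$, we conclude that
$$c-b^2/N\le a^2e^{-a}.$$
The choice $b=0$ gives the first assertion, and also the second when $\lambda\ge L$. For $-2L\le\lambda<L$, take $b=L-\lambda\le3L$, so that $a=L$. $\square$

*Verification of (A).* Let $x\ne y$ with $\Delta=\log(f(y)/f(x))\ge0$. Put
$$T=\max\{3,\Delta/L\},\qquad k=\Delta/T\in[0,L],\qquad x_\tau=x+(\tau/T)(y-x),$$
and consider
$$u(\tau)=\log f(x_\tau)-\log f(x)-k\tau-\eta e^{-\tau},\qquad0\le\tau\le T.$$
At both endpoints $u\ge-\eta$. If $u$ attains its minimum at an endpoint, then $\log f(x_\tau)\ge\log f(x)+k\tau-\eta$ for all $\tau$, which is (A).

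Suppose instead that the minimum is at an interior point $\tau_0$. For any $r\ne0$ with $\tau_0+r\in[0,T]$, Lemma 2 applies along $t\mapsto x_{\tau_0+rt}$ with
$$\lambda=-r(k-\eta e^{-\tau_0}),\qquad R(t)=\eta e^{-\tau_0}(e^{-rt}-1+rt).$$

If $\tau_0\le3$, choose $r=\pm1$ with $\tau_0+r\in[0,3]$. Then $|\lambda|\le L$, and we may take $c=\eta e^{-3}/2>10L^2/N$. This contradicts Lemma 2.

If $\tau_0>3$, then $T>3$ and $k=L$. Choose $r=-\tau_0$. Then $(L-1)\tau_0\le\lambda\le L\tau_0$, and we may take $c=\eta e^{-\tau_0}\tau_0^2/2$. Lemma 2 gives
$$\eta\le2L^2e^{-(L-2)\tau_0}\le2L^2e^{-L}=2L^2/N,$$
again a contradiction.

*Verification of (B).* Consider a simplex with affinely independent vertices $v_i\in\Omega$ and barycentric coordinates $\xi_i$. Put $\psi=\sum_i\xi_i^2\in(0,1]$. We claim that $\log f-\eta\psi$ attains its minimum over the simplex at a vertex.

Suppose it is attained at a point $z$ that is not a vertex. Let $\xi_j$ be the smallest positive coordinate of $z$, so that $\xi_j\le1/2$ and $\xi_j\le\psi(z)$. The point $z+t(v_j-z)$ stays in the simplex for $t\in[-\epsilon,1]$ if $\epsilon$ is small, and
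$$\psi(z+t(v_j-z))-\psi(z)=-2(\psi(z)-\xi_j)t+(1-2\xi_j+\psi(z))t^2.$$
The last coefficient is at least $1/2$. So Lemma 2 applies with $\lambda\ge0$ and $c=\eta/2>10L^2/N$, a contradiction.

It follows that $f\ge e^{-\eta}\min_if(v_i)$ on every such simplex. By Carathéodory's theorem, no $z\in\Omega$ belongs to the convex hull of the open set $\{f>e^\eta f(z)\}$. That hull is open and convex, so some hyperplane through $z$ misses it. This is (B), and Lemma 1 completes the proof. $\square$

## References

Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* **6**, 111–136.

Dilworth, S. J., Howard, R. and Roberts, J. W. (2002). Extremal approximately convex functions and the best constants in a theorem of Hyers and Ulam. *Adv. Math.* **172**, 1–14.

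Dümbgen, L., Kolesnyk, P. and Wilke, R. A. (2017). Bi-log-concave distribution functions. *J. Statist. Plann. Inference* **184**, 1–17.

Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Statist. Phys.* **46**, 1159–1194.

Hyers, D. H. and Ulam, S. M. (1952). Approximately convex functions. *Proc. Amer. Math. Soc.* **3**, 821–828.

Kannan, R., Lovász, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* **13**, 541–559.

Laha, N., Miao, Z. and Wellner, J. A. (2021). Bi-$s^*$-concave distributions. *J. Statist. Plann. Inference* **215**, 127–157. arXiv:2006.03989.

Laha, N. and Wellner, J. A. (2017). Bi-$s^*$-concave distributions. arXiv:1705.00252.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4**, 359–412.

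Milman, E. (2021). The quasi curvature-dimension condition with applications to sub-Riemannian manifolds. *Comm. Pure Appl. Math.* **74**, 2628–2674. arXiv:1908.01513.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill, New York.

Saumard, A. (2019). Bi-log-concavity: some properties and some remarks towards a multi-dimensional extension. *Electron. Commun. Probab.* **24**. arXiv:1903.07347.

Savits, T. H. (1985). A multivariate IFR class. *J. Appl. Probab.* **22**, 197–204.
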